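\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\setlist[itemize]{leftmargin=*}
\setlist[enumerate]{leftmargin=*}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Randomized Reviewer Assignments via Halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jecmen, Zhang, Liu, Shah, Conitzer and Fang proved that an optimal randomized assignment of reviewers to papers, with a prescribed limit on the probability of each pair, can be found in polynomial time. The substance of their theorem is an exact sampler for the solution of a linear program. We construct such a sampler from one pairing argument and one count. It needs no flows, matching theorem, linear algebra, step lengths or measure of progress. On any rational input it runs in expected polynomial time, uses only fair coins, and stops after two rounds on average. A short addition, which does use a step length, lists an optimal distribution in deterministic polynomial time. Changing the order of the pairing also proves their theorem on keeping apart reviewers from the same class of a partition.
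\end{abstract}

\section{Introduction}

A conference that assigns reviewers by a deterministic rule allows a reviewer who understands the rule to steer toward a chosen paper. Jecmen et al.~\cite{jecmen} proposed to draw the assignment at random, with a limit on the probability of every reviewer-paper pair. Their main result \cite[Theorem~1]{jecmen} is that the best such lottery can be found in polynomial time.

The best marginal probabilities solve an evident linear program. The work lies in drawing an assignment that has exactly these marginals and always respects the loads. The proof in~\cite{jecmen}, like the shortest other proofs we know, moves the matrix of marginals step by step to an integer matrix. This involves three tasks.

\paragraph{(1) Finding a direction.} One must show that a fractional matrix can move without disturbing its integer entries or its tight constraints. This is done with a cycle of fractional edges, a rank computation, or a matching theorem.

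\paragraph{(2) Choosing a step.} One must compute how far the matrix can move, and bias a coin according to the answer so that the mean is preserved.

\paragraph{(3) Measuring progress.} One must check that every step makes a new entry integral or a new constraint tight, and that no later step undoes this.

\medskip
We give an exact sampler that performs none of these tasks. The contributions are the following.
\begin{itemize}
\item {\bf Conceptual:} An integer matrix can be halved, along with all of its row and column sums, by pairing its odd entries. We observe that this familiar fact suffices to sample from a \emph{real} matrix. Scale the matrix up, and halve its integer part repeatedly into small pieces. A few of the pieces have enough spare capacity to absorb all the fractional parts, and the others can be output as they are.
\item {\bf Theoretical:} This proves the main theorem of~\cite{jecmen} for arbitrary rational inputs, with linear programming as the only outside tool (Section~\ref{secpair}). It also proves their theorem for partitioned reviewer sets (Section~\ref{secpart}). For that theorem they use a special cycle-finding subroutine and modified step lengths; we only pair entries in a different order.
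\end{itemize}

The simplification is in the ingredients. In length, our proof is comparable to the cycle argument in its barest form, and our sampler is slower. Its running time is polynomial in expectation, which is all that any exact sampler with fair coins can achieve (Section~\ref{secback}). To cover the worst-case reading of the theorem as well, Appendix~\ref{appdecomp} lists an optimal distribution deterministically. That version brings back tasks (2) and (3), and we do not claim that it is simpler than the cycle argument.

\section{Related Literature}

That fractional assignments are averages of deterministic ones goes back to Birkhoff~\cite{birkhoff}, and Budish et al.~\cite{budish} prove the generalization on which~\cite{jecmen} builds. The simplest earlier sampler we know shifts mass at random around cycles of fractional entries. It appears in Cox~\cite{cox} and in Gandhi et al.~\cite{gandhi}, and Kang and Payor~\cite[Section~3]{kang} give a very short account. Recent work on reviewer assignment continues to use it~\cite{cui}. One can replace the cycle by a count of tight constraints; Saha and Srinivasan~\cite[Section~2]{saha} present such a proof and credit it to a referee.

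Our proof belongs to a different line of work. Lemma~\ref{lemint} is the classical Euler splitting of a bipartite multigraph, which Gabow~\cite{gabow} used for edge coloring. Doerr~\cite{doerr06} used digit-by-digit rounding to sample exactly when the marginals have finite binary expansions. That case excludes even the probability $1/3$. Rational marginals are treated by Doerr~\cite{doerr07} and by Doerr and Klein~\cite{doerrklein}. The latter round an $n\times d$ matrix with denominator $q_1\cdots q_s$ in expected time $O(nd\sum_i q_i^2)$, a bound that is exponential in the bit length of a large prime denominator.

The closest idea to ours is due to Alon~\cite{alon}. To find one perfect matching in a regular bipartite multigraph, he scales and pads the graph until its degree is a power of two, and shows by counting that repeated halving can discard all of the padding. Lemma~\ref{lemreal} uses a count of the same kind, but keeps the rounding error inside a feasible remainder, which makes the marginals exact. We have not seen this step elsewhere. Sampling from an easy component with constant probability, and otherwise continuing with the remainder, is a standard device in exact simulation; see Knuth and Yao~\cite{knuthyao} and Keane and O'Brien~\cite{keane}.

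\section{Background and Problem Statements} \label{secback}

There are $n$ reviewers and $d$ papers, with integer loads $k$ and $\ell$. An \emph{assignment} is a matrix $M\in\{0,1\}^{n\times d}$ in which every row (reviewer) sums to at most $k$ and every column (paper) sums to exactly $\ell$. A \emph{randomized assignment} is a probability distribution over assignments. Both problems below are from~\cite{jecmen}.

\begin{defn}[Pairwise-Constrained Problem] \label{defpair}
Given similarities $S\in\mathbb{R}^{n\times d}$ and limits $Q\in[0,1]^{n\times d}$, maximize $\mathbb{E}\big[\sum_{r,p}S_{rp}M_{rp}\big]$ over the randomized assignments with $\mathbb{P}[M_{rp}=1]\le Q_{rp}$ for all $r$ and $p$.
\end{defn}

\begin{defn}[Partition-Constrained Problem]
Given also a partition $I_1,\dots,I_m$ of the reviewers, solve the same problem under the further condition that no paper ever receives two reviewers from the same class.
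\end{defn}

\paragraph{Running time.} Inputs are rational, with no restriction on their denominators. By $\mathrm{poly}(n,d)$ time we mean $\mathrm{poly}(n,d)$ arithmetic operations on numbers whose length is polynomial in that of the input. We use one outside result, due to Tardos~\cite{tardos}: a rational linear program whose constraint matrix has entries in $\{0,\pm1\}$ can be solved, or found infeasible, in time polynomial in its dimensions in this sense.

With fair coins, the time of an exact sampler can be bounded only in expectation. Indeed, take one paper, three reviewers, $k=\ell=1$ and $Q\equiv 1/3$. Each reviewer must be chosen with probability exactly $1/3$, which a bounded number of fair tosses cannot produce. The worst-case bound in~\cite{jecmen} counts a toss of an arbitrarily biased coin as one step. We prove the theorem under both conventions.

\paragraph{Packings.} A \emph{block} is a single cell, a row, or a column of an $n\times d$ matrix. Its \emph{capacity} $c(B)$ is $1$, $k$, or $\ell$, respectively. Each cell lies in three blocks, so
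\begin{equation} \label{eqcount}
\sum_B |B| = 3nd.
\end{equation}
Write $X(B)$ for the sum of the entries of $X$ in $B$. An \emph{$h$-packing} is a nonnegative real matrix $X$ with $X(B)\le h\,c(B)$ for every block $B$. Thus an assignment is an integer $1$-packing whose columns all sum to $\ell$. The proofs use only that the capacities are nonnegative integers, so the loads may also vary across reviewers and papers.

\section{Randomized Assignment with Limits on Reviewer-Paper Pairs} \label{secpair}

We first state the main theorem of~\cite{jecmen}, with the two conventions made explicit.

\begin{thm} \label{thmpair}
Given a rational instance of the Pairwise-Constrained Problem, one can decide in $\mathrm{poly}(n,d)$ time whether it is feasible. If it is, then one can
\begin{enumerate}[label=(\roman*)]
\item sample exactly from an optimal randomized assignment in expected $\mathrm{poly}(n,d)$ time, using only fair coins;
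\item list the assignments and probabilities of an optimal randomized assignment in deterministic $\mathrm{poly}(n,d)$ time, and hence sample from it in worst-case $\mathrm{poly}(n,d)$ time using biased coins.
\end{enumerate}
\end{thm}

This section proves everything except part (ii), which Appendix~\ref{appdecomp} derives from the same lemmas.

\subsection{Finding the Marginal Probabilities} \label{seclp}

As in~\cite{jecmen}, we begin by solving a linear program:
\begin{equation} \label{eqlp}
\text{maximize } \sum_{r,p}S_{rp}F_{rp} \quad\text{over all $1$-packings $F\le Q$ whose columns sum to $\ell$.}
\end{equation}
The mean of a feasible randomized assignment is feasible for~\eqref{eqlp} and has the same objective value. So if~\eqref{eqlp} is infeasible, the instance is too. Otherwise let $F$ be an optimal solution. Every randomized assignment with mean $F$ is then feasible and optimal, and it remains to construct one.

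\subsection{Halving a Packing}

We halve integer packings first, and then real ones.

\begin{lemma} \label{lemint}
For every integer $h\ge1$, an integer $2h$-packing $X$ is the sum of two integer $h$-packings.
\end{lemma}

\begin{proof}
In each row, pair up the cells where $X$ is odd, leaving at most one over. Do the same in each column. The pairs form a union of two matchings, whose components are paths and even cycles. So we can color the odd cells red and blue with partners colored differently. Round $X/2$ up at red cells and down at blue cells to get one summand, and the opposite way to get the other. On any block $B$ the totals of the two summands differ by at most one, so each is at most $\lceil X(B)/2\rceil\le h\,c(B)$.
\end{proof}

From now on, $K$ is the least power of two with $K\ge 3nd$.

\begin{lemma} \label{lemreal}
Every real $2K$-packing $X$ can be written as $M_1+\dots+M_K+Z$, where each $M_i$ is an integer $1$-packing and $Z$ is a $K$-packing.
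\end{lemma}

\begin{proof}
Repeated use of Lemma~\ref{lemint} splits the entrywise floor of $X$ into $2K$ integer $1$-packings, which we call pieces:
\[
X=M_1+\dots+M_{2K}+R, \qquad 0\le R_{rp}<1.
\]
The \emph{room} of piece $i$ in block $B$ is the nonnegative integer $c(B)-M_i(B)$. Since $X(B)\le 2Kc(B)$, the pieces together have room at least $R(B)$ in $B$. Reserve $|B|$ pieces with positive room in $B$, or all such pieces if there are fewer. As $R(B)\le|B|$, the reserved pieces alone have room at least $R(B)$.

Do this for every block. By~\eqref{eqcount}, at most $K$ pieces are reserved, so we may number the pieces so that the reserved ones are among the last $K$. Then $Z=M_{K+1}+\dots+M_{2K}+R$ is nonnegative, and for every block
\[
Z(B)=Kc(B)+R(B)-\sum_{i>K}\big(c(B)-M_i(B)\big)\le Kc(B). \qedhere
\]
\end{proof}

\subsection{Implementing the Marginal Probabilities} \label{secsample}

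Lemma~\ref{lemreal} splits a packing into a half that is ready for use and a half of the same form as the original. Algorithm~\ref{algsample} lets a coin choose between them. All free choices in the two lemmas are made by a fixed rule.

\begin{algorithm}[ht]
{\bf Input:} A solution $F$ of~\eqref{eqlp} \\
{\bf Output:} A random assignment $M$ with mean $F$
\begin{algorithmic}[1]
\State $X\gets 2KF$
\Loop
  \State Write $X=M_1+\dots+M_K+Z$ by Lemma~\ref{lemreal}
  \State Toss a fair coin; on heads, \Return one of $M_1,\dots,M_K$ uniformly at random
  \State $X\gets 2Z$
\EndLoop
\end{algorithmic}
\caption{Sampling by halving.} \label{algsample}
\end{algorithm}

Let $X_j$ be the value of $X$ at the start of round $j$, should that round be reached. It is a $2K$-packing, so its entries lie in $[0,2K]$. The algorithm stops in round $j$ with probability $2^{-j}$, and its output then has mean $(X_j-X_{j+1}/2)/K$. Hence
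\[
\mathbb{E}[M]=\frac1K\sum_{j\ge1}\left(\frac{X_j}{2^{j}}-\frac{X_{j+1}}{2^{j+1}}\right)=\frac{X_1}{2K}=F.
\]
The output is an integer $1$-packing. Each of its column sums is at most $\ell$ and has mean $\ell$, so it always equals $\ell$. The output is therefore an assignment.

Each round uses Lemma~\ref{lemint} fewer than $2K$ times and takes $O(Knd)=O(n^2d^2)$ operations, and the expected number of rounds is two. The matrix $X$ changes only by doubling and by subtraction of integers, so its denominators never grow. Since $K$ is a power of two, the final uniform choice takes $\log_2K$ fair tosses. This proves Theorem~\ref{thmpair}(i). \qed

\section{Randomized Assignment with Disjoint Reviewer Classes} \label{secpart}

The same argument gives the second algorithmic result of Jecmen et al.~\cite[Theorem~3]{jecmen}.

\begin{thm} \label{thmpart}
All conclusions of Theorem~\ref{thmpair} hold for rational instances of the Partition-Constrained Problem.
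\end{thm}

\begin{proof}
Add a block $I\times\{p\}$ of capacity $1$ for each class $I$ and paper $p$. The permitted assignments are again exactly the integer $1$-packings whose columns sum to $\ell$. The sum in~\eqref{eqcount} becomes $4nd$, so let $K$ be the least power of two with $K\ge4nd$.

In Lemma~\ref{lemint}, pair the odd cells of each column within each class as far as possible, and only then pair the leftover cells across classes. Each cell still has at most one column partner. In every block, old or new, all but at most one of the odd cells are paired off inside the block, so the lemma still holds. Sections~\ref{seclp} and~\ref{secsample}, Lemma~\ref{lemreal} and Appendix~\ref{appdecomp} now apply unchanged.
\end{proof}

\section{Discussion}

The structure of the assignment problem enters the sampler only through the pairing in Lemma~\ref{lemint}. The passage from integer to real matrices is a count, and it works for any family of blocks that includes the single cells and for which Lemma~\ref{lemint} holds, once the power of two $K$ is at least $\sum_B|B|$. The sampler does not look at the objective, so it also serves the linear programs in Appendices~A and~B of~\cite{jecmen}.

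Algorithm~\ref{algsample} uses little randomness: on average it tosses $2+\log_2K<\log_2(nd)+5$ fair coins for the entire conference. Its expected $O(n^2d^2)$ operations exceed the $O(nd(n+d))$ of the sampler in~\cite{jecmen}, although they stay within the bound quoted there for the linear program. The cost comes from building all $2K$ pieces, and it would be interesting to avoid this without lengthening the proof.

\begin{thebibliography}{99}

\bibitem{jecmen}
S.~Jecmen, H.~Zhang, R.~Liu, N.~B. Shah, V.~Conitzer, and F.~Fang.
Mitigating manipulation in peer review via randomized reviewer assignments.
In \emph{NeurIPS}, 2020. arXiv:2006.16437.

\bibitem{birkhoff}
G.~Birkhoff.
Tres observaciones sobre el algebra lineal.
\emph{Univ. Nac. Tucum\'an Rev. Ser. A}, 5, 1946.

\bibitem{budish}
E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
Designing random allocation mechanisms: Theory and applications.
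\emph{American Economic Review}, 103(2):585--623, 2013.

\bibitem{cox}
L.~H. Cox.
A constructive procedure for unbiased controlled rounding.
\emph{Journal of the American Statistical Association}, 82(398):520--524, 1987.

\bibitem{gandhi}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan.
Dependent rounding and its applications to approximation algorithms.
\emph{Journal of the ACM}, 53(3):324--360, 2006.

\bibitem{kang}
D.~Kang and J.~Payor.
Flow rounding.
arXiv:1507.08139, 2015.

\bibitem{cui}
M.~Cui, C.~Dai, Y.~E. Xu, and F.~Fang.
A unified framework for scalable and robust paper assignment.
arXiv:2601.14402, 2026.

\bibitem{saha}
B.~Saha and A.~Srinivasan.
A new approximation technique for resource-allocation problems.
arXiv:1001.1470. Preliminary version in \emph{Innovations in Computer Science}, 2010.

\bibitem{gabow}
H.~N. Gabow.
Using Euler partitions to edge color bipartite multigraphs.
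\emph{International Journal of Computer and Information Sciences}, 5:345--355, 1976.

\bibitem{doerr06}
B.~Doerr.
Generating randomized roundings with cardinality constraints and derandomizations.
In \emph{STACS}, 2006.

\bibitem{doerr07}
B.~Doerr.
Randomly rounding rationals with cardinality constraints and derandomizations.
In \emph{STACS}, 2007.

\bibitem{doerrklein}
B.~Doerr and C.~Klein.
Unbiased rounding of rational matrices.
In \emph{FSTTCS}, 2006.

\bibitem{alon}
N.~Alon.
A simple algorithm for edge-coloring bipartite multigraphs.
\emph{Information Processing Letters}, 85(6):301--302, 2003.

\bibitem{knuthyao}
D.~E. Knuth and A.~C. Yao.
The complexity of nonuniform random number generation.
In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.

\bibitem{keane}
M.~S. Keane and G.~L. O'Brien.
A Bernoulli factory.
\emph{ACM Transactions on Modeling and Computer Simulation}, 4(2):213--219, 1994.

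\bibitem{tardos}
\'E.~Tardos.
A strongly polynomial algorithm to solve combinatorial linear programs.
\emph{Operations Research}, 34(2):250--256, 1986.

\end{thebibliography}

\appendix

\section{Listing the Distribution in Worst-Case Polynomial Time} \label{appdecomp}

We prove Theorem~\ref{thmpair}(ii) by subtracting one piece at a time with the largest possible weight. This is Birkhoff's procedure~\cite{birkhoff}, also used in~\cite[Appendix~C]{jecmen}, with Lemma~\ref{lemreal} in place of a matching theorem.

Maintain a number $w\ge0$ and a $w$-packing $W$, starting from $w=1$ and $W=F$. While $w>0$, apply Lemma~\ref{lemreal} to $2KW/w$ and put $M=M_1$. Let $\lambda$ be the largest number for which all of the quantities
\begin{equation} \label{eqslack}
w, \qquad W_{rp}\ \text{ for each cell}, \qquad w\,c(B)-W(B)\ \text{ for each block}
\end{equation}
remain nonnegative when $(w,W)$ is replaced by $(w-\lambda,\,W-\lambda M)$. Record $M$ with weight $\lambda$, and make this replacement.

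By the lemma, $2KW/w-M$ is a $(2K-1)$-packing, so $\lambda\ge w/(2K)>0$. The quantities in~\eqref{eqslack} decrease with $\lambda$ at the nonnegative integer rates $1$, $M_{rp}$ and $c(B)-M(B)$. Hence none of them ever increases, and each round brings a positive one to zero. There are $O(nd)$ of them, so after $O(nd)$ rounds we have $w=0$, and therefore $W=0$.

The recorded weights thus form a probability distribution over integer $1$-packings with mean $F$. As in Section~\ref{secsample}, each of these packings is an assignment. Finally, each $\lambda$ is one of the quantities in~\eqref{eqslack} divided by its rate. A round therefore multiplies the common denominator of $w$ and $W$ by at most the largest capacity, and all numbers have polynomial length. \qed

\end{document}
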